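# U-Shaped Recommendation Standards beyond Binary Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns about a product from the consumers it persuades to try it. Lyu (2026) shows that, with two quality levels, the optimal recommendation standard is U-shaped in the product's age. I study richer quality distributions for products that are unattractive a priori. Suppose there are finitely many quality levels, and signals are non-conclusive, distinguish the levels, and have log-likelihood ratios of finite variance. Then every optimal policy applies a U-shaped standard to the posterior gain–loss ratio, up to a factor independent of the horizon $T$. Outside knife-edge cases, the standard at age $t$ is of order $e^{-\kappa t}+1/(T-t+1)$ and turns at $\kappa^{-1}\log T+O(1)$, where $\kappa$ solves an explicit equation. A weaker version with the same exponent holds for general integrable priors and regular monotone-likelihood-ratio signals. With three quality levels the exact U-shape can fail, so the factor cannot be removed.

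## 1 Introduction

A new restaurant or book may be excellent, passable, disappointing or terrible. For a platform that learns from its users, these differences affect the speed of learning as well as payoffs. A terrible product is exposed by a few reviews, while a disappointing one can pass for a good one for a long time. The platform must decide which doubts to resolve, knowing that consumers follow its advice only if they do not lose on average.

Lyu (2026) solves this problem when quality is either high or low. The optimal policy recommends the product when the probability of high quality exceeds a threshold. The threshold falls while consumers' incentive constraints bind and rises afterwards (his Propositions 2–4). For richer quality distributions, his Appendix A obtains two phases and monotonicity in a partial order. It leaves open what standard the platform applies and how that standard moves over time.

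I show that the relevant statistic is the posterior *gain–loss ratio*, the expected positive part of quality divided by the expected negative part. The results assume a negative prior mean and the regularity conditions in Assumption 1.

First, with any finite number of quality levels, there is a U-shaped sequence $(\eta_t)$ such that every optimal policy recommends when the ratio exceeds $C\eta_t$ and refuses when it is below $\eta_t/C$. The constant $C$ does not depend on the belief, the date or the horizon (Proposition 2).

Second, the standard can be computed. Let $I(\theta)$ be the Kullback–Leibler divergence from a bad quality $\theta$ to the nearest good quality, and let $\kappa$ solve

$$E\big[\theta^-\min\{1,\kappa/I(\theta)\}\big]=E[\theta^+]. \tag{1}$$

Outside knife-edge cases, $\eta_t$ is of order $e^{-\kappa t}+1/(T-t+1)$, and the first phase lasts $\kappa^{-1}\log T+O(1)$ periods. To my knowledge this is new even for two levels, where Lyu's thresholds are defined by a recursion on belief distributions. The same $\kappa$ governs continuous models such as the normal and Beta–Bernoulli ones, although my bounds there are less precise (Proposition 1).

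Third, the exact binary result does not extend. With three levels, the same belief can be recommended, refused for any prescribed number of periods, and then recommended again (Proposition 4).

Equation (1) is a budget condition. After a while, good products are almost always recommended and yield $E[\theta^+]$ per period. Suppose the logarithm of the standard falls at speed $\kappa$. A bad product generates adverse evidence at speed $I(\theta)$ while it is being tried, so it is recommended a fraction $\min\{1,\kappa/I(\theta)\}$ of the time. A binding incentive constraint equates the resulting losses with the gains. The proofs show that every optimal policy must behave this way.

*Related literature* – The model, the duality approach and the monotonicity of the multipliers come from Lyu (2026). The formulation as a constrained Markov decision process goes back to Papanastasiou et al. (2018). Kremer et al. (2014), Che & Hörner (2018) and Cohen & Mansour (2019) derive optimal policies when feedback is conclusive. Mansour et al. (2020) and Sellke & Slivkins (2023) allow noisy feedback and many products, and construct incentive-compatible algorithms with low regret. My results instead describe the decisions of the exactly optimal policy for one product.

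For fixed multipliers, the problem is a one-armed bandit with a general discount sequence, as in Berry & Fristedt (1979). The stopping structure of the unconstrained problem is classical (Bradt et al., 1956). So is the role of $\log T/I(\theta)$ as the number of trials that a bad product deserves (Lai & Robbins, 1985; Lai, 1987). The difficulty here is that the discount sequence is itself unknown. The term "gain–loss ratio" is from Bernardo & Ledoit (2000).

Section 2 sets up the model, and Section 3 bounds the optimal policy in terms of the multipliers. Section 4 contains the main results. Section 5 gives the three-level example, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Main Model

### 2.1 The Setting and the Design Problem

Quality $\theta\in\mathbb R$ has prior $\pi$, with $E|\theta|<\infty$. Call it *good* if positive and *bad* if negative. One consumer arrives in each period $t=1,\dots,T$. She receives $\theta$ if she consumes ($a_t=1$) and zero otherwise. Write
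$$N_t=a_1+\dots+a_t,\qquad R_t=T-t+1,\qquad A=E[\theta^+],\qquad B=E[\theta^-].$$

The platform privately observes an initial signal $\xi_0$, and a signal $\xi_i$ after the $i$th trial. Given $\theta$, the signals are independent, and $\xi_1,\xi_2,\dots$ have a common density $f_\theta$. A *policy* chooses $a_t$ as a function of $\xi_0,\dots,\xi_{N_{t-1}}$ and an independent randomization device. Each consumer knows the policy, the date and her own recommendation. The designer solves

$$\max\ \sum_{t=1}^T E[\theta a_t]\qquad\text{s.t.}\qquad E[\theta a_t]\ge0\quad\text{for all }t. \tag{2}$$

These are the incentive-compatibility (IC) constraints for following a positive recommendation. By Lemma 2 below, consumers also want to follow the negative recommendations of any solution. The *dictator's problem* is (2) without constraints.

Let $\mathrm{KL}(\theta,\theta')=E_\theta\log\big(f_\theta(\xi_1)/f_{\theta'}(\xi_1)\big)$.

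**Assumption 1.**

(i) $P(E[\theta\mid\xi_0]>0)>0$ and $E[\theta]<0$.

(ii) All signal densities are strictly positive, and different qualities give different laws of $\xi_1$.

(iii) At least one of the following holds:

- **(F)** The prior has finite support. The log-likelihood ratios of $\xi_0$ and $\xi_1$ between any two qualities have finite second moments under each quality.
- **(M)** The densities $f_\theta$ are defined for $\theta$ in an interval carrying $\pi$. Trial signals are real, with monotone likelihood ratios (MLR). The function $\mathrm{KL}(\theta,\theta')$ is finite, and continuous in $\theta'$.

### 2.2 Discussion on Model Assumptions

The first half of (i) is Lyu's condition for learning to start. The second half selects the case in which incentives matter. Indeed, the dictator has an optimal policy that stops at most once, at a belief with non-positive mean. Every consumer then receives at least $E[\theta]$, so that policy is IC whenever $E[\theta]\ge0$.

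Condition (F) requires no ordering of signals. Condition (M) requires no shape of the prior and covers normal and Bernoulli signals.

## 3 Characterization for the Optimal Design

### 3.1 The Gain–Loss Ratio

For a belief $z$ equivalent to $\pi$ with finite mean, and for $\varepsilon>0$, define
$$u(z)=E_z[\theta],\quad g(z)=E_z[\theta^+],\quad b(z)=E_z[\theta^-],\quad g^\varepsilon(z)=E_z[\theta;\theta>\varepsilon].$$
The gain–loss ratio is $L=g/b$, and its truncation is $L^\varepsilon=g^\varepsilon/b$. A myopic consumer uses the standard $L>1$. Under (F), $L^\varepsilon=L$ for small $\varepsilon$.

Let $X_n$ and $X_n^\varepsilon$ be $-\log L$ and $-\log L^\varepsilon$ at the posterior given $\xi_0,\dots,\xi_n$. They measure the evidence against the product. For bad $\theta$, set
$$I(\theta)=\operatorname*{ess\,inf}_{\theta'>0}\mathrm{KL}(\theta,\theta'),\qquad I_\varepsilon(\theta)=\operatorname*{ess\,inf}_{\theta'>\varepsilon}\mathrm{KL}(\theta,\theta'),$$
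with essential infima taken under $\pi$. Then $I_\varepsilon\downarrow I$ as $\varepsilon\downarrow0$. Throughout, $\varepsilon$ is small enough that $P(\theta>\varepsilon)>0$.

**Lemma 1.** *The signals have the following properties.*

*(P1) For each $\varepsilon$ there are a stopping time $\tau\ge1$ of the trial signals and a finite $D_\varepsilon\ge1$ such that $P_\theta(\tau=\infty)\ge1/2$ for $\theta>\varepsilon$, and $E_\theta[\tau]\le D_\varepsilon$ for $\theta<0$.*

*(P2) Almost surely on $\{\theta<0\}$, $\liminf X_n/n\ge I(\theta)>0$ and $\limsup X_n^\varepsilon/n\le I_\varepsilon(\theta)<\infty$.*

Define $\Phi(r)=E[\theta^-\min\{1,r/I(\theta)\}]$. This function is continuous, rises from $0$ towards $B$, and is strictly increasing while below $B$. Since $0<A<B$, equation (1), which reads $\Phi(\kappa)=A$, has a unique solution $\kappa>0$.

### 3.2 The Dual Characterization

Given multipliers $\lambda_t\ge0$, put $\gamma_t=1+\lambda_t$ for $t\le T$ and $\gamma_t=0$ for $t>T$. The Lagrangian is $\sum_t\gamma_tE[\theta a_t]$. Its value function satisfies $V_{T+1}=0$ and
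$$V_t=V_{t+1}+H_t^+,\qquad H_t(z)=\gamma_tu(z)+E_z[V_{t+1}(z')]-V_{t+1}(z),$$
where $z'$ is the belief after one more trial. Let $z_t$ be the belief at the start of period $t$. The next result is Lyu's Lemmas 2 and 3, stated for the present setting.

**Lemma 2.** *An optimal policy exists. There are multipliers $\lambda_1\ge\dots\ge\lambda_T=0$ such that, under every optimal policy:*

*(a) almost surely, $a_t=1$ if $H_t(z_t)>0$ and $a_t=0$ if $H_t(z_t)<0$;*

*(b) $E[\theta a_t]=0$ whenever $\lambda_t>0$.*

*Moreover, $H_t\ge\gamma_tu$.*

Fix such multipliers and let $\hat t=\min\{t:\lambda_t=0\}$. Consumers before $\hat t$ receive zero surplus. From $\hat t$ on, the policy solves the dictator's continuation problem.

### 3.3 Main Structures of the Optimal Design

Although beliefs may be infinite-dimensional, the sign of $H_t$ is controlled by scalar tests. Define
$$\bar\lambda_t=\min\{1,\lambda_t\},\qquad \zeta_t=\max_{t<s\le T+1}\frac{1-\gamma_s/\gamma_t}{s-t}.$$

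**Lemma 3.** *For every date $t$, belief $z$ and $\varepsilon$:*

*(a) if $L(z)<\zeta_t$, then $H_t(z)<0$;*

*(b) if $L^\varepsilon(z)>2\bar\lambda_t+4D_\varepsilon/R_t$, then $H_t(z)>0$;*

*(c) if $\hat t\le t<T$ and $H_{t+1}(z)>0$, then $H_t(z)>0$.*

Part (a) comes from postponing a plan, and part (b) from advancing one. The two bounds are close only if the multipliers do not stay nearly flat for long. The next section rules that out.

## 4 Dynamic Properties of the Optimal Design

Constants below may depend on the prior, the signal laws and any auxiliary parameters already fixed. They never depend on $T$, the date, the belief, or the choice of optimal policy and multipliers. The symbol $\asymp$ means equality up to such constant factors.

### 4.1 Time Pattern of the Recommendation Standards

**Proposition 1.** *Under Assumption 1, $\hat t/\log T\to1/\kappa$ as $T\to\infty$. For each $\delta\in(0,\kappa)$ there is a constant $C$ such that, for all $T,t,z$ and $\varepsilon$,*
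$$L^\varepsilon(z)>Ce^{-(\kappa-\delta)t}+\frac{4D_\varepsilon}{R_t}\quad\Longrightarrow\quad H_t(z)>0,$$
$$L(z)<\max\Big\{\frac{e^{-(\kappa+\delta)t}}{C},\ \frac1{R_t}\Big\}\quad\Longrightarrow\quad H_t(z)<0.$$

With finitely many qualities, the gap between the two bounds shrinks to a constant factor. This is the main result.

**Proposition 2.** *Suppose Assumption 1 holds with (F). Define $\eta_t=\max\{\bar\lambda_t,1/T\}$ for $t\le\hat t$, and $\eta_t=1/R_t$ for $t>\hat t$. This sequence is non-increasing up to $\hat t$ and strictly increasing afterwards. There are constants $C$ and $K$ such that, for every $T$:*

*(a) $H_t(z)>0$ if $L(z)>C\eta_t$, and $H_t(z)<0$ if $L(z)<\eta_t/C$.*

*(b) If $s+K\le t\le\hat t$, then $\eta_t\le\eta_s/2$, and $H_s(z)\ge0$ implies $H_t(z)>0$.*

*(c) Suppose also that, for each bad $\theta$, $I(\theta)\ne\kappa$ and a unique good quality attains $I(\theta)$. Then*
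$$\eta_t\asymp e^{-\kappa t}+\frac1{T-t+1},\qquad\Big|\hat t-\frac{\log T}{\kappa}\Big|\le C.$$

Part (b) and Lemma 3(c) express the U-shape directly in terms of recommendation regions. In the first phase, the region expands between any two dates at least $K$ apart. In the second, it weakly shrinks every period. Thus the dates at which a given belief qualifies form an interval, apart from a bounded number of exceptions at its beginning.

The uniqueness condition in (c) is automatic with MLR signals; see (A.1). The condition $I(\theta)\ne\kappa$ excludes only finitely many hyperplanes of priors. Both always hold with two levels, since then $\kappa=IA/B<I$.

**Corollary 1.** *Let $\theta\in\{\theta_L,\theta_H\}$, with prior $p_0$ on $\theta_H$. Suppose Assumption 1 holds with (F), and beliefs are atomless with full support (Lyu's Assumption 2). Then the optimal probability thresholds are $\asymp e^{-\kappa t}+1/(T-t+1)$, and Lyu's cutoff date is $\kappa^{-1}\log T+O(1)$, where*
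$$\kappa=\frac{p_0\theta_H}{(1-p_0)|\theta_L|}\,\mathrm{KL}(\theta_L,\theta_H).$$

### 4.2 Optimal Recommendation Dynamic

Lyu observes that young products can be suspended temporarily. The next result says which products are suspended, and how often.

**Proposition 3.** *Under Assumption 1, let $T\to\infty$ and $t\to\infty$ with $t<\hat t$. Under any optimal policies, $N_t/t$ converges in probability to $1$ on $\{\theta>0\}$, and to $\min\{1,\kappa/I(\theta)\}$ on $\{\theta<0\}$.*

Bad products that are hard to detect are recommended almost without interruption in the first phase. The others are rationed so that evidence against each of them accumulates at the common speed $\kappa$.

## 5 Additional Discussion

### 5.1 Failure of the Exact U-Shape

If the policy applied an exactly U-shaped standard to some fixed statistic of the belief, the dates with $H_t(z)>0$ could not be separated by dates with $H_t(z)<0$. With three levels they can be.

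**Proposition 4.** *For every $k\ge1$ there are a horizon and a model with qualities $\{-2,-1,1\}$, satisfying Assumption 1 with (F), in which $\hat t\ge k+2$. The model has beliefs $x$ and $z$ such that, under every optimal policy:*

*(a) Belief $z$ occurs with positive probability in every period. It is recommended in period $1$, refused in periods $2,\dots,k+1$, and recommended in period $k+2$, with $H_t(z)\neq0$ in each case.*

*(b) Belief $x$ is refused with positive probability in period $1$ and recommended with positive probability in period $2$.*

*The trial signal is erased with probability $1/2$ and otherwise has MLR.*

Erasure is equivalent to the random consumer arrivals in Lyu's Appendix A. Part (a) shows that Proposition 2 cannot hold with $C=1$, and that no lag $K$ works for all three-level models. Parts (a) and (b) together show that the priority between two beliefs can reverse over time.

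### 5.2 Comparative Statics

Making trial signals more informative in Blackwell's sense weakly raises every $I(\theta)$. It therefore weakly lowers $\Phi$ and raises $\kappa$. Under (F), if each trial yields feedback only with probability $\alpha>0$, then every $I(\theta)$, and hence $\kappa$, is multiplied by $\alpha$. The first phase becomes asymptotically $1/\alpha$ times as long.

## 6 Conclusion and Methodological Remarks

Under Assumption 1, the U-shape extends to any finite set of qualities once the standard is placed on the gain–loss ratio and a bounded factor is allowed. The argument never solves the dual problem. Shifting plans in time turns the multipliers into barriers for the evidence process, and the binding constraints then determine how fast those barriers move. I do not determine the policy between the barriers. For continuous priors, I obtain only the less precise bounds of Proposition 1.

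## Appendix: Proofs

The value of $C$ may change from line to line. I use two standard facts about a random walk with i.i.d. increments of finite variance. If its drift is negative, its all-time maximum has finite mean (Kiefer & Wolfowitz, 1956). If its drift is non-zero, the expected number of visits to a unit interval is bounded uniformly over such intervals (Feller, 1971, Section VI.10).

### A.1 Proof for Lemma 1

*(P1).* I use a test of power one, in the sense of Robbins (1970).

Under (F), choose finitely many signal events whose probability vectors under different qualities are more than $2d$ apart, for some $d>0$. Let $\tau$ be the first $n\ge n_0$ at which the empirical vector is more than $d$ away from every good quality's vector.

Under (M), the laws are stochastically ordered and distinct. Choose $y,p$ with $P_0(\xi_1>y)<p<P_\varepsilon(\xi_1>y)$. Let $\tau$ be the first $n\ge n_0$ at which the frequency of $\{\xi_i>y\}$ is below $p$.

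In both cases Hoeffding's inequality gives $P_\theta(\tau<\infty)\le\sum_{n\ge n_0}Ce^{-cn}$ for $\theta>\varepsilon$. It also gives $P_\theta(\tau>n)\le Ce^{-cn}$ for $\theta<0$ and $n\ge n_0$. Take $n_0$ large.

*(P2).* The argument follows Schwartz (1965). Fix a bad $\theta$ in the support of $\pi$ and work under $P_\theta$. Let $\Lambda_n(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ given $\xi_0,\dots,\xi_n$. Put
$$\mathcal B_n=\int(\theta')^-\Lambda_n\,d\pi,\qquad\mathcal G_n=\int(\theta')^+\Lambda_n\,d\pi,\qquad\mathcal G_n^\varepsilon=\int_{\theta'>\varepsilon}\theta'\Lambda_n\,d\pi.$$
Then $X_n=\log(\mathcal B_n/\mathcal G_n)$ and $X_n^\varepsilon=\log(\mathcal B_n/\mathcal G_n^\varepsilon)$.

If a finite measure $\nu$ charges $\{\theta':\mathrm{KL}(\theta,\theta')<c\}$, then $e^{cn}\int\Lambda_n\,d\nu\to\infty$ almost surely, by the strong law, Fubini and Fatou. Hence
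$$\liminf n^{-1}\log\mathcal B_n\ge0,\qquad\liminf n^{-1}\log\mathcal G_n^\varepsilon\ge-I_\varepsilon(\theta).$$
Also, $\mathcal B_n$ is a non-negative martingale and so is almost surely bounded. It remains to show that $I(\theta)>0$ and $\limsup n^{-1}\log\mathcal G_n\le-I(\theta)$. Under (F), these follow from distinctness of the laws and the strong law.

Under (M), for $\theta<\theta'<\theta''$ the function $\log(f_{\theta'}/f_{\theta''})$ is non-increasing. Therefore
$$\mathrm{KL}(\theta,\theta'')-\mathrm{KL}(\theta,\theta')=E_\theta\log(f_{\theta'}/f_{\theta''})\ge\mathrm{KL}(\theta',\theta'')>0. \tag{A.1}$$
So $I(\theta)=\mathrm{KL}(\theta,\theta_*)>0$, where $\theta_*\ge0$ is the essential infimum of the good qualities.

For $c<I(\theta)$, let $F_n=\{\sum_{i=1}^n\log(f_\theta/f_{\theta_*})(\xi_i)\ge cn\}$. This event is decreasing in the signals, so $P_{\theta'}(F_n)\le P_{\theta_*}(F_n)\le e^{-cn}$ for $\theta'\ge\theta_*$. Thus $E_\theta[\mathcal G_n;F_n]\le Ae^{-cn}$. By the strong law, $F_n$ holds eventually. By Markov's inequality and Borel–Cantelli, $\mathcal G_n\le n^2e^{-cn}$ eventually. Let $c\uparrow I(\theta)$. *Q.E.D.*

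### A.2 Proof for Lemma 2

For an action history $h$, let $x_h$ be its probability conditional on all signals. Policies correspond exactly to non-negative families with $x_\emptyset=1$ and $x_{h0}+x_{h1}=x_h$, where $x_{h0}$ and $x_{h1}$ depend only on the signals revealed along $h$. These families form a convex, weak\*-compact subset of a finite product of $L^\infty$ spaces. Each $E[\theta a_t]$ is linear and continuous on this set, so an optimum exists.

Always recommending when $u(z_1)>0$, and never otherwise, gives each consumer $E[u(z_1)^+]>0$. Slater's condition therefore holds. By Lagrangian duality, some $\lambda\ge0$ minimizes the maximized Lagrangian. For any such $\lambda$, every optimal policy maximizes the Lagrangian and satisfies (b). Backward induction gives (a). Since an extra signal can be ignored, $H_t\ge\gamma_tu$. In the last period $H_T=\gamma_Tu$, so the surplus is $E[u(z_T)^+]\ge E[u(z_1)^+]>0$, and $\lambda_T=0$.

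Monotonicity follows from Lyu's interchange argument. Suppose $\gamma_t<\gamma_{t+1}$, and let $\gamma'$ swap these two entries. Take a deterministic Lagrangian maximizer for $\gamma'$. Whenever it prescribes $(a_t,a_{t+1})=(0,1)$, which is known at the start of period $t$, play $(1,0)$ instead.

Compare the new policy under $\gamma$ with the old one under $\gamma'$. Where the old policy has $a_t=0$, the payoffs agree. Elsewhere, the gain is
$$(\gamma_{t+1}-\gamma_t)\,E[\theta(a_{t+1}-1);a_t=1]\ge0,$$
because $a_{t+1}=0$ only if $u(z_{t+1})\le0$. So the swapped multipliers also solve the dual problem. Finitely many swaps sort them. *Q.E.D.*

### A.3 Proof for Lemma 3

*(a).* Take a plan that is best among those starting with a trial at $(t,z)$. Its value is $V_{t+1}+H_t$. Postpone it by $k=s-t$ periods, discarding trials after $T$. The postponed plan is worth at most $V_{t+1}$. Since $E_z[\theta a_i]\le g$ for every $i$ and $E_z[\theta a_t]=g-b$,
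$$H_t\le\sum_{i=t}^T(\gamma_i-\gamma_{i+k})E_z[\theta a_i]\le g\sum_{i=t}^{s-1}\gamma_i-(\gamma_t-\gamma_s)b\le k\gamma_tg-(\gamma_t-\gamma_s)b.$$
This is negative for the $s$ attaining $\zeta_t$.

*(b) and (c).* Let $t<T$ and $\Gamma=\sum_{i>t}\gamma_i$. Take an optimal plan from $(t+1,z)$, with period surpluses $e_i\ge-b$. Run it one period earlier and act myopically in period $T$. The last-period surplus is at least $\max_ie_i\ge V_{t+1}/\Gamma$, since any earlier decision could be repeated. Advancing the plan changes its value by $\sum_{i=t+1}^T(\gamma_{i-1}-\gamma_i)e_i\ge-\lambda_tb$. Hence
$$H_t^+=V_t-V_{t+1}\ge V_{t+1}/\Gamma-\lambda_tb. \tag{A.2}$$
This proves (c), because $H_{t+1}>0$ implies $V_{t+1}>0$.

In (b), if $t=T$ or $\lambda_t\ge1$, the hypothesis gives $u>0$ and we are done. Otherwise, recommend from $t+1$ until the test in (P1) stops. This shows that $V_{t+1}\ge\Gamma g^\varepsilon/2-\gamma_{t+1}D_\varepsilon b$. Since $\gamma_{t+1}\le2$ and $\Gamma\ge\gamma_{t+1}+R_t-2$, we have $\gamma_{t+1}/\Gamma\le2/R_t$. Then (A.2) gives
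$$H_t^+\ge g^\varepsilon/2-(\lambda_t+2D_\varepsilon/R_t)\,b>0.$$
*Q.E.D.*

### A.4 Proofs for Propositions 1 and 3

#### A.4.1 Preliminaries

Fix an optimal policy, and call period $t$ *idle* if $a_t=0$. Set $\bar\lambda_t=0$ for $t>T$, and define
$$\ell_t=-\log\max\{\bar\lambda_t,1/T\},\qquad\ell_0=0,\qquad\sigma(y)=\min\{n\ge0:X_n>y\}.$$
The sequence $\ell_t$ is non-decreasing, and $\ell_{\hat t}=\log T$. The definition of $\zeta_t$ gives, for $s>t$ and $0<q<1$,
$$\zeta_t\ge\frac1{R_t},\qquad\text{and}\qquad\bar\lambda_s\le q\bar\lambda_t\ \Longrightarrow\ \zeta_t\ge\frac{(1-q)\bar\lambda_t}{2(s-t)}. \tag{A.3}$$
Lemma 3 gives, almost surely,
$$\zeta_t\ge e^{-y}\text{ for all }t\le s\quad\Longrightarrow\quad N_s\le\sigma(y), \tag{A.4}$$
$$t\le T/2\text{ is idle}\quad\Longrightarrow\quad X^\varepsilon_{N_t}\ge\ell_t-\log(2+8D_\varepsilon). \tag{A.5}$$
Since $E[b(z_t)]=B$, Lemma 3(b) also gives
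$$E[\theta(1-a_t);\theta>\varepsilon]\le B(2\bar\lambda_t+4D_\varepsilon/R_t). \tag{A.6}$$
Finally, for $0\le s\le v\le T$, the IC constraints give
$$E[\theta^-(N_v-N_s)]\le E[\theta^+(N_v-N_s)]\le A(v-s). \tag{A.7}$$
The first inequality is an equality if $v<\hat t$.

#### A.4.2 Proof for Proposition 1

Let $m=\liminf_{s\to\infty}\inf E[\theta^+N_s]/s$, where the infimum is over all $T\ge s$ and all optimal policies.

**Claim (a).** *If $r>0$ and $\Phi(r)<m$, then $\bar\lambda_t\le Ce^{-rt}$ and $\hat t\le r^{-1}\log T+C$.*

*Proof.* Put $c=(1-e^{-r})/2$ and $y_s=rs+\log(s/c)$. By (P2) and the reverse Fatou lemma,
$$\limsup_{s\to\infty}E[\theta^-\min\{1,\sigma(y_s)/s\}]\le\Phi(r)<m.$$
By the equality in (A.7), there is thus an $s_0$, independent of $T$, such that
$$s<\hat t\ \text{ and }\ N_s\le\sigma(y_s)\text{ a.s.}\quad\Longrightarrow\quad s<s_0. \tag{A.8}$$

Let $s$ maximize $\bar\lambda_te^{rt}$, and suppose the maximum is at least $1$. Then $s<\hat t$ and $\bar\lambda_{s+1}\le e^{-r}\bar\lambda_s$. For $t\le s$, (A.3) gives $\zeta_t\ge c\bar\lambda_t/(s+1-t)\ge e^{-y_s}$. By (A.4) and (A.8), $s<s_0$. The maximum is therefore at most $e^{rs_0}$.

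Next take $s=\hat t-1$. If $s\ge\max\{1,r^{-1}\log T\}$, then $\zeta_t\ge1/T\ge e^{-y_s}$ for all $t$. Again $s<s_0$. □

**Claim (b).** *$m=A$. Hence Claim (a) applies to every $r\in(0,\kappa)$.*

*Proof.* Beliefs with $u>0$ are recommended, so $E[\theta^+a_t]\ge E[u(z_t)^+]\ge E[u(z_1)^+]$. Thus $m>0$. Claim (a) with a small $r$ then gives $\sum_t\bar\lambda_t\le C$. Summing (A.6),
$$As-E[\theta^+N_s]\le\varepsilon s+C+4BD_\varepsilon(1+\log s).$$
Divide by $s$, let $s\to\infty$, and then let $\varepsilon\downarrow0$. □

**Claim (c).** *For every $r'>\kappa$, $\ell_s\le r's+C$ for all $s\le T$.*

*Proof.* Choose $d>0$ with $(1+d)\kappa<r'$. For $r<\kappa$, put
$$J=I_\varepsilon(\theta)+\varepsilon,\qquad F=\min\big\{\min\{1,r/J\}+d,\ r'/J\big\}.$$
As $r\uparrow\kappa$ and $\varepsilon\downarrow0$, the limit of $F$ is at least $(1+d)\min\{1,\kappa/I\}$. The inequality is strict where $I>\kappa$, an event of positive probability because $A<B$. So we can fix $r$ and $\varepsilon$ with $E[\theta^-F]>(1+d)A$. By (P2), $Z=\sup_n(X_n^\varepsilon-Jn)^+$ is finite on $\{\theta<0\}$.

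Suppose $\ell_s\ge r's$, and let $v=\lfloor(1+d)s\rfloor$. Then $T\ge e^{r's}$, so $v\le T/2$ when $s$ is large. We have $\ell_t\ge rt-C$ for $t\le s$ by Claim (b), and $\ell_t\ge r's$ for $t\ge s$.

If $t$ is the last idle period up to $v$, then (A.5) gives
$$N_v=N_t+v-t\ge(\ell_t-C-Z)/J+v-t.$$
Whether $t\le s$, $t>s$, or no period is idle, it follows that
$$N_v/s\ge\Big(F-\frac{1+(C+Z)/J}{s}\Big)^+.$$
The right side does not depend on $T$ and increases to $F$. For $s$ at least some constant $s_1$, this contradicts $E[\theta^-N_v]\le(1+d)As$. Hence $\ell_s<r's$ for $s_1\le s\le T$. Smaller $s$ are covered by monotonicity, or by $\ell_s\le\log T$ if $T<s_1$. □

Since $\ell_{\hat t}=\log T$, the three claims give $\hat t/\log T\to1/\kappa$. The first implication of the proposition follows from Lemma 3(b) and Claim (b).

For the second, take $r'=\kappa+\delta/2$. If $\bar\lambda_t\le1/T$, then $\zeta_t\ge1/T=e^{-\ell_t}\ge e^{-r't}/C$. Otherwise $\bar\lambda_t\ge e^{-r't}/C$. Claim (b) then supplies a constant integer $k\ge2$ with $\bar\lambda_{kt}\le\bar\lambda_t/2$, and (A.3) gives $\zeta_t\ge\bar\lambda_t/(4kt)$. In both cases $\zeta_t\ge e^{-(\kappa+\delta)t}/C$. Since also $\zeta_t\ge1/R_t$, Lemma 3(a) finishes the proof. *Q.E.D.*

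#### A.4.3 Proof for Proposition 3

Claim (b) gives $E[\theta^+(1-N_t/t)]\to0$, which is the assertion for good products.

For each small $\delta>0$, the bound on $\zeta$ just proved and (A.4) give $N_t\le\sigma((\kappa+\delta)t+C)$. By (P2), the positive part of $N_t/t-\min\{1,\kappa/I\}$ tends to zero on $\{\theta<0\}$. By (A.7), $E[\theta^-N_t/t]\to A=\Phi(\kappa)$. So the negative part tends to zero in $L^1(\theta^-dP)$, and hence in probability. *Q.E.D.*

### A.5 Proof for Proposition 2

Fix $\varepsilon$ below the smallest good quality, so that $X^\varepsilon=X$. Stopping times refer to the filtration generated by the randomization device and $\xi_0,\dots,\xi_n$. Each $N_t$ is such a stopping time.

#### A.5.1 Properties of the Evidence Process

**Lemma A.1.** *Assume (F). Fix a bad $\theta$, write $I=I(\theta)$, and let $0<c<I<c'$. The following hold under $P_\theta$, for any policy.*

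*(i) For each finite stopping time $\nu$ there is $M_\nu\ge0$, with $E_\theta M_\nu\le C$, such that for all $n\ge0$,*
$$cn-M_\nu\le X_{\nu+n}-X_\nu\le c'n+M_\nu.$$

*(ii) The variable $W_s=\max_{0\le t\le s}\big[c(s-t)-(X_{N_t+s-t}-X_{N_t})\big]$ has mean at most $C$.*

*(iii) If $y\ge0$ and $N_s\le\sigma(y)$, then $E_\theta(X_{N_s}-y)^+\le C$.*

*(iv) If a unique good quality attains $I$, then $|E_\theta X_{N_s}-I\,E_\theta N_s|\le C$.*

*Proof.* For good $j$, let $S_n^j=\sum_{i=1}^n\log(f_\theta/f_j)(\xi_i)$. Let $\mathcal J$ be the set of good qualities attaining $I$, and put $S_n=\min_{j\in\mathcal J}S_n^j$.

I first show that $Z=\sup_n|X_n-S_n|$ is integrable, using the notation of A.1. The true quality's term bounds $\log\mathcal B_n$ below by a constant. Every other $\log\Lambda_n(j)$ is a negative-drift walk with an integrable starting point. So $\sup_n|\log\mathcal B_n|$ is integrable. Next,
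$$\log\mathcal G_n+S_n=\log\sum_{j>0}j\,\pi(j)\Lambda_0(j)e^{S_n-S_n^j}.$$
One exponent is zero, and those with $j\in\mathcal J$ are non-positive. Each remaining exponent is at most the negative-drift walk $S_n^{j_0}-S_n^j$, for a fixed $j_0\in\mathcal J$. This proves that $Z$ is integrable.

Part (iv) now follows from Wald's identity. Also, $X_{\nu+n}-X_\nu$ is within $2Z$ of a number between the smallest and largest of $S^j_{\nu+n}-S^j_\nu$, $j\in\mathcal J$. Part (i) follows from the strong Markov property and the integrability of maxima.

For (ii), let $Y$ be an increment of $S^j$, with $j\in\mathcal J$. Since $E_\theta e^{-Y}=1$ and $E_\theta Y>c$, some $h\in(0,1)$ satisfies $q:=E_\theta e^{h(c-Y)}<1$. Then $E_\theta(cn-S_n^j)^+\le q^n/h$. Now
$$W_s\le2Z+\sum_{j\in\mathcal J}\sum_{t=0}^s\big(c(s-t)-(S^j_{N_t+s-t}-S^j_{N_t})\big)^+.$$
Apply the strong Markov property at each $N_t$ and sum the geometric series.

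For (iii), let $\tau=\min\{n:S_n>y\}\ge1$. Some $j\in\mathcal J$ has $S^j_{\tau-1}\le y<S_\tau\le S^j_\tau$. Therefore
$$S_\tau-y\le\sum_{j\in\mathcal J}\sum_{n\ge1}(S_n^j-y)^+\,1\{S^j_{n-1}\le y\}.$$
By the bound on visits to unit intervals, each inner sum has mean at most $C\sum_{k\ge0}E_\theta(Y-k)^+$, which is finite. Since $X_\tau>y-Z$, part (i) gives $(\sigma(y)-\tau)^+\le1+(Z+M_\tau)/c$. Finally,
$$X_{N_s}\le X_{\sigma(y)}\le S_\tau+Z+c'(\sigma(y)-\tau)^++M_\tau,$$
which proves (iii). *Q.E.D.*

#### A.5.2 The Main Argument

Any bounded set of horizons can be covered by enlarging the constants, since $1/T\le\eta_t\le1$, $\zeta_t\ge1/T$, and $L>1$ implies $H_t>0$. So assume $T$ is large. By Proposition 1, $2\le\hat t\le C\log T\le T/2$. Then (A.6), (A.7) and $\sum_t\bar\lambda_t\le C$ give
$$A(v-s)-C\le E[\theta^-(N_v-N_s)]\le A(v-s)\qquad(0\le s\le v<\hat t). \tag{A.9}$$

Call a bad quality *fast* if $I(\theta)>\kappa$, and *slow* otherwise. Put $A_0=E[\theta^-;\text{slow}]$ and $\beta=E[\theta^-/I;\text{fast}]>0$. Equation (1) says that $A=A_0+\kappa\beta$. Fix $\kappa<r_1<r$ such that $r<I(\theta)$ for every fast $\theta$.

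The aim is to bound the gap between the two barriers,
$$\Delta=\max_{t\le T}(-\log\zeta_t-\ell_t)^+\le\log T.$$
By (A.4), $N_s\le\sigma(\ell_s+\Delta)$. So Lemma A.1(iii) gives, for every bad $\theta$,
$$E_\theta(X_{N_s}-\ell_s)^+\le\Delta+C. \tag{A.10}$$

**Claim (d).** *$\ell_v-\ell_s\le r(v-s)+C(1+\Delta)$ for $0\le s\le v\le T$.*

*Proof.* The case $s=0$ is Claim (c). Otherwise suppose $x=\ell_v-\ell_s-r(v-s)>0$. Replace $s$ by a minimizer of $\ell_t-rt$ on $[s,v]$, which can only increase $x$. With $w=v+\lfloor x/r\rfloor$, we then have
$$\ell_t\ge\ell_s+r(t-s)\qquad(s\le t\le w).$$
Here $s<\hat t$, because $\ell_s<\ell_v$. Also $r(w-s)\le\ell_v-\ell_s\le\log T$. So $w\le T/2$ for large $T$.

Fix a bad $\theta$ and take $c'=Ir/r_1$. At an idle $t\in(s,w]$, (A.5) and Lemma A.1(i) give
$$\ell_s+r(t-s)-C\le X_{N_t}\le X_{N_s}+c'(N_t-N_s)+M_{N_s}.$$
Thus $N_t-N_s\ge(r_1/I)(t-s)-Q$, where $Q=[(X_{N_s}-\ell_s)^++M_{N_s}+C]/c'$. Applying this at the last idle period, if there is one, gives
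$$N_w-N_s\ge\min\{1,r_1/I\}(w-s)-Q.$$
By (A.10), $E_\theta Q\le C(1+\Delta)$. Then (A.7) yields $(\Phi(r_1)-A)(w-s)\le C(1+\Delta)$. The claim follows because $\Phi(r_1)>A$ and $x\le r(w-s+1)$. □

**Claim (e).** *For fast $\theta$ and $s<\hat t$, $E_\theta(\ell_s-X_{N_s})^+\le C(1+\Delta)$.*

*Proof.* Let $t$ be the last idle period up to $s$, or $0$ if there is none. Then $N_s=N_t+s-t$, and $X_{N_t}\ge\ell_t-C-|X_0|$ by (A.5). Lemma A.1(ii) with $c=r$, followed by Claim (d), gives
$$X_{N_s}\ge\ell_t+r(s-t)-C-|X_0|-W_s\ge\ell_s-C(1+\Delta)-|X_0|-W_s.$$
Both $|X_0|$ and $W_s\ge0$ have bounded means. □

**Claim (f).** *If $1\le s\le v<\hat t$ and $\ell_v\le\ell_s+\log2$, then $v-s\le C(1+\Delta)$.*

*Proof.* Fix a fast $\theta$. If $N_v>N_s$, then $X_{N_v-1}\le\ell_v+\Delta$. Lemma A.1(i) with $c=r$ gives
$$r(N_v-N_s-1)\le(\ell_s-X_{N_s})^++\log2+\Delta+M_{N_s}.$$
By Claim (e), $E_\theta(N_v-N_s)\le C(1+\Delta)$. For slow qualities, use $N_v-N_s\le v-s$. Then (A.9) gives
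$$A(v-s)\le A_0(v-s)+C(1+\Delta),$$
and $A>A_0$. □

**Claim (g).** *$\Delta\le C$.*

*Proof.* If $\bar\lambda_s\le1/T$, then $\zeta_s\ge1/T=e^{-\ell_s}$. Otherwise let $v$ be the last date with $\bar\lambda_v>\bar\lambda_s/2$. Claim (f) applies to $(s,v)$, so (A.3) gives
$$\zeta_s\ge\frac{\bar\lambda_s}{4(v+1-s)}\ge\frac{e^{-\ell_s}}{C(1+\Delta)}.$$
Hence $\Delta\le\log C+\log(1+\Delta)$, which bounds $\Delta$. □

*Part (a).* For $t\le\hat t$, we have $\eta_t=e^{-\ell_t}$, $\zeta_t\ge e^{-\Delta}\eta_t$, and $2\bar\lambda_t+4D_\varepsilon/R_t\le(2+8D_\varepsilon)\eta_t$. For $t>\hat t$, we have $\lambda_t=0$ and $\zeta_t\ge1/R_t=\eta_t$. Apply Lemma 3.

*Part (b).* By Claims (f) and (g), there is a constant $K_0$ with $\eta_{s+K_0}\le\eta_s/2$ whenever $s+K_0\le\hat t$. Let $C$ be the constant of part (a), and take $K=jK_0$ with $j\ge1$ and $2^j>C^2$. Then $H_s(z)\ge0$ implies $L(z)\ge\eta_s/C>C\eta_t$, so $H_t(z)>0$.

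*Part (c).* Let $s<\hat t$. For fast $\theta$, (A.10), Claims (e) and (g), and Lemma A.1(iv) give $|I\,E_\theta N_s-\ell_s|\le C$. Substituting into (A.9),
$$\beta(\ell_s-\kappa s)=E[\theta^-(s-N_s);\text{slow}]+O(1). \tag{A.11}$$
In particular, $\ell_s\ge\kappa s-C$.

A slow quality now has $I<\kappa$; take $c'\in(I,\kappa)$. If $t<\hat t$ is idle, (A.5) and Lemma A.1(i) give
$$\kappa t-C\le X_{N_t}\le X_0+c't+M_0.$$
So every such $t$ is at most $C(1+|X_0|+M_0)$, and $E_\theta(s-N_s)\le C$. Thus (A.11) gives $|\ell_s-\kappa s|\le C$ for $s<\hat t$. Monotonicity and Claim (d) extend this to $s=\hat t$, where $\ell_{\hat t}=\log T$. This proves the estimate for $\hat t$.

For $t\le\hat t$, we obtain $\eta_t\asymp e^{-\kappa t}$ and $1/R_t\le2\eta_t$. For $t>\hat t$, we obtain $e^{-\kappa t}\le C/T\le C\eta_t$. *Q.E.D.*

#### A.5.3 Proof for Corollary 1

Here $L=p\theta_H/((1-p)|\theta_L|)$, so $p\asymp L$ whenever $L\le1$. With full support, Proposition 2 gives the threshold estimate.

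Lyu's cutoff $t^*$ is the first date at which the dictator's policy is IC along the optimal path, so $t^*\le\hat t$. Suppose $t^*\le t:=\hat t-1$. By his Propositions 3 and 4, the period-$t$ threshold is the dictator's, and $u<0$ at that threshold. But $H_t$ equals the dictator's $H_t$ plus $\lambda_tu$, with $\lambda_t>0$. By continuity, $H_t<0$ just above the threshold. With full support, this contradicts Lemma 2(a). Hence $t^*=\hat t$. *Q.E.D.*

### A.6 Proof for Proposition 4

I first allow conclusive signals and then perturb the model. A trial signal is erased with probability $1/2$. Otherwise it takes one of four ordered values, with the following probabilities for a small $q>0$:
$$\theta=-2:\ (1,0,0,0),\qquad\theta=-1:\ (0,2q,1-2q,0),\qquad\theta=1:\ (0,0,1-2q,2q).$$
These rows have MLR. Listing beliefs in the order $(-2,-1,1)$, let
$$x=(0,\tfrac23,\tfrac13),\qquad z=(1-p,0,p),\qquad p=\frac4{2k+7}.$$
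Then $g(x)=-u(x)=1/3$, $g(z)=p$, and $u(z)=-(k+\frac12)p$.

A trial reveals quality with probability $\alpha=q$ at $x$ and $\alpha=1/2$ at $z$. Otherwise it leaves the belief unchanged. At either belief,
$$H_t=\gamma_tu+\alpha g\sum_{i>t}\gamma_i-\alpha V_{t+1}.$$
Taking differences, for $t<T$,
$$H_t=(\gamma_t-\gamma_{t+1})u+\alpha g\gamma_{t+1}+H_{t+1}-\alpha H_{t+1}^+. \tag{A.12}$$
Put $m=k+1$. If $\gamma_t=1$ for $m<t\le T$, backward iteration from $H_T=u$ shows that $H_{m+1}\to g$ as $T\to\infty$.

*Step 1: the multipliers.* Let the initial belief be certainty of $\theta=1$ with probability $h$, and $x$ otherwise, where
$$1+2h=6h(1+q)^{m-1/2}.$$
Then $E[\theta]=(4h-1)/3$ is negative and tends to zero with $q$.

Consider the following policy. It always recommends known good products and never known bad ones. Through period $m$, it recommends just enough mass at $x$ to make the surplus zero. Afterwards it follows the dictator.

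By induction, for $t\le m+1$ the known good mass is $h_t=h(1+q)^{t-1}$, and the mass at $x$ is $1+2h-3h_t$. Zero surplus requires recommending mass $3h_t$ at $x$. By the choice of $h$, this is strictly less than the available mass for $t\le m$, and strictly more for $t=m+1$. So the policy strictly randomizes at $x$ through period $m$. Its surplus is strictly positive thereafter, because the known good mass cannot fall and the mass at $x$ cannot rise.

Set $\gamma_t=1$ for $m<t\le T$, and impose $H_t(x)=0$ for $t\le m$. For large $T$, (A.12) gives the unique solution
$$\gamma_m=1+q+3(1-q)H_{m+1}(x),\qquad\gamma_t=(1+q)\gamma_{t+1}\quad(t<m).$$
The policy is feasible, maximizes this Lagrangian, and satisfies complementary slackness. It is therefore optimal. Any dual solution must support it, and so must satisfy the same equations. The dual solution is thus unique.

*Step 2: the signs at $z$.* Let $T\to\infty$ and then $q\to0$. Then $\gamma_t\to2$ for $t\le m$. By (A.12),
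$$H_{m+1}(z)\to p,\qquad H_t(z)\to(\tfrac32-t)\,p\quad(1\le t\le m).$$
Fix a small $q$ and a large $T$ for which all these signs hold.

*Step 3: perturbation.* Multiply the signal matrix by the $4\times4$ stochastic matrix whose rows are proportional to $e^{-(i-j)^2/\delta}$. The product is strictly positive, and it retains MLR by the Cauchy–Binet formula. Give $z$ initial probability $\delta$, scaling down the other two probabilities. Mix each of the three initial beliefs with weight $\delta$ on the uniform belief, keeping the names $x$ and $z$. These beliefs arise from a prior and a strictly positive initial signal. For small $\delta$, Assumption 1 holds with (F).

The dual objective and the value functions are maxima of finitely many functions continuous in $(\lambda,\delta)$. The dual objective is at least $E[u(z_1)^+]\sum_t\gamma_t$, so its minimizers stay bounded as $\delta\to0$. They therefore converge to the unique solution of Step 1. For small $\delta$, the signs in Step 2 persist and $\lambda_1,\dots,\lambda_m>0$. Erasure leaves beliefs unchanged, so $z$ has positive probability in every period. This proves (a).

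In period 1, both initial beliefs other than $x$ are recommended. Since $E[\theta]<0$, belief $x$ must sometimes be refused. Now suppose $x$ were always refused in period 2. Only beliefs with $u\le0$ are refused, so the surplus would be at least $E[\theta]+\frac12P(z_1=x)|u(x)|$. For small $q$ and $\delta$ this is close to $1/8$, contradicting $\lambda_2>0$. This proves (b). *Q.E.D.*
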